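\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathcal E}
\newcommand{\yh}{\widehat y}
\newcommand{\wdag}{w^\dagger}
\newcommand{\vdag}{v^\dagger}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\slem}{\operatorname{sl}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Stop at the optimum: the exact worst-case cost\\ of strongly convex regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear inverse problems with a strongly convex regularizer, bounded noise and the standard source condition. For every number of products with the operator and its adjoint, we determine exactly the smallest error that a deterministic or randomized method can guarantee. The guarantee is uniform over regularizers, operators of bounded norm and dimensions. The value is the same as for the squared Euclidean norm alone, and an explicit proximal iteration attains it when the ratio of the noise level to the source bound is known. There is a sharp threshold, given by a quotient of two elliptic integrals. From that number of iterations on, early stopping has exactly the worst-case error of the best estimator with unlimited computation. Before it, no method does.
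\end{abstract}

{\bf Keywords:} iterative regularization, early stopping, optimal recovery, information-based complexity, primal-dual algorithm

{\bf Mathematics Subject Classifications (2020):} 65J20, 47A52, 90C25, 68Q25

\section{Introduction}

An estimate computed from noisy linear measurements is limited by two resources: the accuracy of the data and the amount of computation. Optimal recovery describes the first limit and takes computation to be free. The complexity theory of optimization describes the second, usually for exact data. In iterative regularization the two cannot be separated, because the number of iterations is also the regularization parameter.

Matet, Rosasco, Villa and V\~u \cite{MRVV} studied this interplay for a general strongly convex regularizer. At noise level $\delta$, and under a source condition, they showed that accelerated dual gradient descent reaches an error of order $\delta^{1/2}$ in a number of iterations of order $\delta^{-1/2}$. This is the error rate of Tikhonov regularization. Three questions remain. What is the best accuracy available for a given budget and noise level? Does stopping early lose anything at all, compared with unlimited computation? Is a nonsmooth regularizer more expensive than the squared norm?

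We answer these questions in the setting of \cite{MRVV}. Let the regularizer be $\alpha$-strongly convex, the operator have norm at most $L$, and the source element have norm at most $\rho$. Cost is the number of products with the operator and its adjoint, and errors are worst-case over all such problems in all dimensions.
\begin{itemize}
\item We compute the minimax error for every budget $t\ge1$ and every $\delta$. An explicit iteration, tuned using $\delta/\rho$, attains it. No adaptive or randomized method does better.
\item For $0<\delta\le L^2\rho/\alpha$, the error $\sqrt{\rho\delta/\alpha}$ is optimal with unlimited computation. It is reached exactly after finitely many iterations. We find the least such number, which is asymptotic to $0.927\ldots\times L\sqrt{\rho/(\alpha\delta)}$ as $\delta\to0$.
\item The worst regularizer is the squared norm. Thus nonsmoothness and constraints do not cost a single additional product.
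\end{itemize}

Exact answers were known for the squared norm at the two ends of the trade-off, namely unlimited computation \cite{MM} and exact data \cite{N91,N92}. To our knowledge, the exact trade-off between them is new even for that regularizer.

Section~\ref{sec:ps} defines the minimax error and Section~\ref{sec:alg} presents the iteration. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:ex} works out the smallest cases. Complete proofs are in the supplementary material.

\section{Problem setting}\label{sec:ps}

Let $X\colon\RR^p\to\RR^n$ be linear with $\|X\|\le L$, and let $R\colon\RR^p\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and $\alpha$-strongly convex. The target $\wdag$ minimizes $R(w)$ subject to $Xw=y$, and we observe $\yh$. We call the problem \emph{admissible} if, for some $\vdag\in\RR^n$,
\begin{equation}\label{e:adm}
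y=X\wdag,\qquad X^T\vdag\in\partial R(\wdag),\qquad \|\vdag\|\le\rho,\qquad \|\yh-y\|\le\delta .
\end{equation}
The inclusion is the source condition of \cite{MRVV}, with the sign of $\vdag$ reversed. Replacing $(X,\yh,R,\rho,\delta)$ by $(X/L,\yh/L,R/\alpha,L\rho/\alpha,\delta/L)$ leaves $\wdag$ unchanged. We therefore assume throughout that
\[
\|X\|\le1,\qquad R=F+\tfrac12\|\cdot\|^2\quad\text{with $F$ proper, lower semicontinuous and convex}.
\]

A \emph{$t$-step method} is given $\yh$, $\rho$, $\delta$ and a complete description of $R$. It may compute at most $t$ products with $X$ and at most $t$ products with $X^T$, in any order, on vectors chosen adaptively and possibly at random. It then returns an estimate $\widehat w$. All other measurable operations are free. The quantity of interest is
\begin{equation}\label{e:minimax}
\EE_t(\rho,\delta)=\inf_{\text{$t$-step methods}}\ \sup\ \big(\mathbb E\|\widehat w-\wdag\|^2\big)^{1/2},
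\end{equation}
where the supremum is over all $n$, $p$ and all admissible problems.

For $0<\delta\le\rho$, the optimal error with unlimited computation is $\sqrt{\rho\delta}$. Indeed, take $n=p=1$, $F=0$ and $X=\sqrt{\delta/\rho}$. Both targets $\pm\sqrt{\rho\delta}$ are admissible for $\yh=0$, so no estimator does better. Conversely, let $w$ minimize the Tikhonov functional $R+\|X\cdot-\yh\|^2/(2\lambda)$. The usual monotonicity argument, as in \cite{BO}, gives
\[
\|w-\wdag\|^2\le\big\langle \lambda^{-1}(\yh-Xw)-\vdag,\,Xw-y\big\rangle\le\frac{(\delta+\lambda\rho)^2}{4\lambda},
\]
which equals $\rho\delta$ for $\lambda=\delta/\rho$. For $\delta\ge\rho$ the optimal error is $\rho$, and the minimizer of $R$ attains it without using the data. Hence only $\delta\le\rho$ is of interest.

\medskip\noindent{\bf Notation} We write $\prox_{\tau F}(x)$ for the minimizer of $\tau F+\frac12\|\cdot-x\|^2$. For $\lambda\in[0,1/2]$ and $s\in[0,1]$, let
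\[
\Theta_\lambda(s)=\int_0^s\frac{dx}{\sqrt{1+2\lambda x^2-x^4}} .
\]
The lemniscate constant is $\varpi=2\Theta_0(1)=2.622\ldots$, and the lemniscate sine $\slem$ is the inverse of $\Theta_0$.

\section{Iterative regularization algorithm with a data update}\label{sec:alg}

The algorithm has one parameter $\lambda\in\left]0,1/2\right]$. Its coefficients come from the scalar sequence
\begin{equation}\label{e:s}
s_0=0,\qquad s_1=\sqrt{2\lambda},\qquad s_{j+1}=\frac{2s_j}{1+2\lambda s_j^2}-s_{j-1},
\end{equation}
through
\[
m_j=\frac{s_j+s_{j+1}}2,\qquad
\tau_j=\frac{s_{j+1}-s_j}{s_{j+1}+s_j},\qquad
\gamma_j=\frac{2s_j(s_j-s_{j-1})}{\lambda(1-s_j^4)} .
\]
It can run until $s_j$ reaches $1$. The time available is
\begin{equation}\label{e:T}
T(\lambda)=\frac{\Theta_\lambda(1)}{\Theta_\lambda(\sqrt{2\lambda})}.
\end{equation}
By Lemma~\ref{l:s}, $T$ is a decreasing bijection from $\left]0,1/2\right]$ onto $\left[1,+\infty\right[$. For an integer $t\ge1$, define $\lambda_t$ by $T(\lambda_t)=t$.

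\begin{center}
\begin{tabular}{l}
\hline
{\bf Lemniscate Primal-Dual iteration (LPD)}\\
\hline\\[-1.5ex]
Let $t\ge1$, $\lambda\in\left]0,\lambda_t\right]$, $z_0=0$, $v_0=0$, $y_0=\yh$, and $w_0=\prox_F(X^Tv_0)$\\[0.6ex]
For $j=1,\dots,t$ iterate\\[0.6ex]
\quad $z_j=w_{j-1}+(s_{j-1}/s_j)(w_{j-1}-z_{j-1})$\\[0.4ex]
\quad $r_j=y_{j-1}-Xz_j$\\[0.4ex]
\quad if $s_j=1$, set $w_j=z_j+\frac{2}{1+2\lambda}X^Tr_j$ and stop\\[0.4ex]
\quad $v_j=v_{j-1}+\gamma_jr_j$\\[0.4ex]
\quad $y_j=y_{j-1}+\lambda s_j^2\gamma_jr_j$\\[0.4ex]
\quad $w_j=\prox_{\tau_jF}\big((1-\tau_j)z_j+\tau_jX^Tv_j\big)$\\[0.6ex]
\hline
\end{tabular}
\end{center}

The case $s_j=1$ occurs only for $j=t$ and $\lambda=\lambda_t$. LPD is a deterministic $t$-step method. It stores a fixed number of vectors and makes at most $t+1$ proximal evaluations. Unlike the dual methods of \cite{MRVV}, it uses the proximity operator with a varying step. It also updates the data vector $y_j$, and this update is what accounts for the noise.

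\begin{remark}[Connections with the Chebyshev method]\label{r:cheb}
As $\lambda\to0$, \eqref{e:s} gives $s_j/\sqrt{2\lambda}\to j$. The data update disappears, and the iteration tends to
\begin{equation}\label{e:zero}
\begin{gathered}
z_j=w_{j-1}+\tfrac{j-1}{j}(w_{j-1}-z_{j-1}),\qquad v_j=v_{j-1}+4j(\yh-Xz_j),\\
w_j=\prox_{F/(2j+1)}\Big(\frac{2jz_j+X^Tv_j}{2j+1}\Big).
\end{gathered}
\end{equation}
For exact data we show that its error is at most $\rho/(2t+1)$, for every $F$. When $F=0$, this is the classical bound for the Chebyshev method of Nemirovskii and Polyak, the $\nu$-method with $\nu=1/2$ \cite{EHN}.
\end{remark}

\section{Exactly optimal early stopping for strongly convex regularizers}\label{sec:main}

The first result is the guarantee for LPD.

\begin{theorem}[Error and stability]\label{t:up}
Let $t\ge1$ and $\lambda\in\left]0,\lambda_t\right]$. On every admissible problem, the output of LPD satisfies
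\begin{equation}\label{e:up}
\|w_t-\wdag\|^2\le\frac{\lambda\rho^2+\delta^2/\lambda}{2m_t(\lambda)^2}.
\end{equation}
Here $m_t(\lambda)<1$ for $\lambda<\lambda_t$, and $m_t(\lambda_t)=1$. Moreover, the map $\yh\mapsto w_t$ is Lipschitz on $\RR^n$ with constant $1/(m_t(\lambda)\sqrt{2\lambda})$.
\end{theorem}

The main theorem says that no method improves on this guarantee.

\begin{theorem}[Exact minimax error]\label{t:main}
Let $t\ge1$, $\rho>0$ and $0\le\delta\le\rho$. Then
\begin{equation}\label{e:main}
\EE_t(\rho,\delta)^2=
\begin{cases}
\displaystyle\inf_{0<\lambda\le\lambda_t}\frac{\lambda\rho^2+\delta^2/\lambda}{2m_t(\lambda)^2}&\text{if }\delta<\lambda_t\rho,\\[2ex]
\rho\delta&\text{if }\delta\ge\lambda_t\rho .
\end{cases}
\end{equation}
In the first case the value is strictly larger than $\rho\delta$, and $\EE_t(\rho,0)=\rho/(2t+1)$. The value does not change if the supremum in \eqref{e:minimax} is restricted to $R=\frac12\|\cdot\|^2$. It is attained
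\begin{itemize}
\item by iteration \eqref{e:zero}, if $\delta=0$;
\item by LPD with a minimizing $\lambda$, if $0<\delta<\lambda_t\rho$;
\item by LPD with $\lambda=\lambda_t$, applied to $(\theta X,\theta\yh)$ with $\theta=\sqrt{\lambda_t\rho/\delta}$, if $\delta\ge\lambda_t\rho$.
\end{itemize}
\end{theorem}

\begin{corollary}[Optimal stopping time]\label{c:stop}
\
\begin{itemize}
\item[i)] Let $0<\delta\le\rho/2$. The least $t\ge1$ for which a $t$-step method guarantees the error $\sqrt{\rho\delta}$ is
\[
t_\delta=\lceil T(\delta/\rho)\rceil\le\Big\lceil\frac{\varpi}{\sqrt8}\sqrt{\frac\rho\delta}\,\Big\rceil .
\]
The ratio of the two sides tends to $1$ as $\delta/\rho\to0$.
\item[ii)] As $t\to\infty$, uniformly in $0\le\delta<\lambda_t\rho$,
\[
\EE_t(\rho,\delta)^2=(1+o(1))\inf_{0<u\le\varpi/2}\ \frac1{\slem(u)^2}\Big(\frac{u^2\rho^2}{4t^2}+\frac{t^2\delta^2}{u^2}\Big).
\]
\end{itemize}
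\end{corollary}

\paragraph{Discussion and comparison with related work}
There are two regimes. For $t<t_\delta$, the computational budget limits the accuracy of every method. For $t\ge t_\delta$, only the noise does. In particular, solving the optimally tuned Tikhonov problem exactly gives the same worst-case error as $t_\delta$ steps of LPD.

These statements concern the worst case over operators and dimensions. A particular operator, for instance one with rapidly decaying singular values, or a particular regularizer may allow faster methods. Exact optimality also uses the ratio $\delta/\rho$, although \eqref{e:up} holds for every allowed $\lambda$.

\begin{remark}[Stability of the last iterate]
In \cite{MRVV}, the distance between the noisy and noiseless runs is bounded for the averaged iterates of the basic method, and for some of its individual iterates. No such bound is given with acceleration, and Nesterov's method can amplify perturbations exponentially on nonquadratic functions \cite{AK}. Theorem~\ref{t:up} gives Lipschitz dependence on the data for the last iterate of an accelerated method.
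\end{remark}

\begin{remark}[Without the source condition]
Assume only that $\wdag$ minimizes $R$ on $\{Xw=y\}$, that $R(\wdag)<+\infty$ and that $\|\yh-y\|\le\delta$. Let $\lambda=\lambda_t$. Let $\bar w$ minimize $R+\|X\cdot-y\|^2/(2\lambda)$, and write the minimum as $R(\wdag)-\mathcal A(\lambda)$. By strong convexity,
\[
\|\bar w-\wdag\|^2+\|X\bar w-y\|^2/\lambda\le2\mathcal A(\lambda).
\]
The point $\bar w$ has the source element $(y-X\bar w)/\lambda$. By \eqref{e:up}, the run on exact data therefore ends within $\|X\bar w-y\|/\sqrt\lambda$ of $\bar w$. Adding the Lipschitz bound,
\[
\|w_t-\wdag\|\le2\sqrt{\mathcal A(\lambda_t)}+\delta/\sqrt{2\lambda_t}.
\]
Since $\mathcal A(\lambda)\to0$ as $\lambda\to0$, the error vanishes when $t\to\infty$ and $t\delta\to0$.
\end{remark}

\begin{remark}[Monotone operators]
The proof of Theorem~\ref{t:up} uses no function values. It holds in Hilbert spaces, and with any maximal monotone operator in place of $\partial F$.
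\end{remark}

The closest earlier result is the bound $4t\delta+2\rho/t$ of \cite{MRVV}, which is never below $4\sqrt{2\rho\delta}$. Later work treats other data fits \cite{CGRV}, variational source conditions \cite{Jin}, regularizers that are not strongly convex \cite{MMRV}, and the accelerated primal-dual method with noisy data \cite{MBR}. These works give upper bounds. For $F=0$, exactly optimal estimators without a computational constraint go back to \cite{MM,V}, and weighting the two constraints by a parameter $\lambda$ is the approach of \cite{MM}. Also for $F=0$, Nemirovsky \cite{N91,N92} proved that Krylov information is optimal and studied the resulting complexity. Our lower bound follows his strategy of finding an extremal polynomial. The passage to randomized methods uses rotational invariance, in the spirit of \cite{Chewi}.

LPD combines the varying steps of Chambolle and Pock \cite{CP} with the reflection of Peaceman--Rachford splitting \cite{LM}. Exactly optimal methods for minimizing a given objective are studied in \cite{KF,D,UTDT}. An accelerated splitting with an optimal leading constant is given in \cite{CJRA}, and the lemniscate constant occurs in gradient norm minimization \cite{KRD}. The integration of \eqref{e:s} is a case of Euler's addition theorem for elliptic integrals.

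\paragraph{Sketch of the proof}
We compare two runs of LPD through a quadratic energy of their difference. The proximal step is a reflection and cannot increase this energy. The joint update of $v_j$ and $y_j$ preserves it. A run started at $(\wdag,\vdag,y)$ does not move, which gives Theorem~\ref{t:up}.

For $F=0$ the energy is conserved, and $w_t$ is a polynomial filter applied to $\yh$. We show that the bound is an equality at $t+1$ singular values, with errors of alternating sign. This produces a problem on which $w_t$ is the best point of the Krylov space. A concavity argument then covers every noise level. Finally, after a random rotation in high dimension, queries outside the Krylov space do not help.

\section{Explicit examples}\label{sec:ex}

We report no numerical experiments, but the smallest cases can be checked by hand. For $t=1$ we have $\lambda_1=1/2$, and for $\delta<\rho/2$,
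\[
\EE_1(\rho,\delta)^2=\inf_{0<\lambda\le1/2}\Big(\rho^2+\frac{\delta^2}{\lambda^2}\Big)\Big(\frac{1+4\lambda^2}{3+4\lambda^2}\Big)^2 .
\]
With $F=0$ and $\lambda=1/2$, the output is $X^T\yh$. The bound \eqref{e:up} then follows from the Cauchy--Schwarz inequality and the identity
\[
2(\sigma-\sigma^3)^2+\tfrac12\sigma^2=\tfrac12-\tfrac12(1-\sigma^2)(1-2\sigma^2)^2,
\]
applied to each singular value $\sigma$. For $t=2$ we have $\lambda_2=h^2/2\approx0.1478$, where $h^3+h^2+h=1$. So two iterations guarantee the optimal error, for every $F$, as soon as $0.148\rho\le\delta\le\rho$.

\appendix
\section{Supplementary Material}

Throughout, $h=\sqrt{2\lambda}$, $\Delta_j=s_{j+1}-s_j$ and $c_j=s_js_{j+1}$.

\subsection{The coefficients of the algorithm}

\begin{lemma}\label{l:s}
$T$ is a decreasing bijection from $\left]0,1/2\right]$ onto $\left[1,+\infty\right[$. For $t\ge1$ and $0<\lambda\le\lambda_t$, the following hold.
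\begin{itemize}
\item[i)] $0=s_0<\dots<s_t\le1$. For $0\le j\le t$, $\Theta_\lambda(s_j)=j\Theta_\lambda(h)$ and $\Delta_j^2=2\lambda(1-c_j^2)$.
\item[ii)] If $\lambda=\lambda_t$, then $s_t=s_{t+1}=1$ and $s_{t-1}=\frac{1-2\lambda}{1+2\lambda}$. If $\lambda<\lambda_t$, then $\Delta_t>0$ and $s_t,c_t,m_t<1$.
\item[iii)] If $1\le j\le t$ and $s_j<1$, then
\begin{equation}\label{e:gam}
1+\lambda s_j^2\gamma_j=\frac{\Delta_{j-1}}{\Delta_j},\qquad \gamma_j\Delta_j=\frac{4s_j}{1+2\lambda s_j^2}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The numerator in \eqref{e:T} decreases with $\lambda$, and tends to $\varpi/2$ as $\lambda\to0$. The denominator is
\begin{equation}\label{e:den}
\Theta_\lambda(h)=\int_0^1\big(h^{-2}+h^2x^2(1-x^2)\big)^{-1/2}dx .
\end{equation}
It increases with $h\in\left]0,1\right]$ and is asymptotic to $h$ at $0$. Since $T$ is continuous and $T(1/2)=1$, the first claim follows.

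i) Consider the symmetric polynomial $\Phi(s,x)=(x-s)^2-h^2(1-s^2x^2)$. As a quadratic in $x$, its roots have sum $2s/(1+h^2s^2)$. Its discriminant is $4h^2Q(s)$, where $Q(s)=1+h^2s^2-s^4$. Since $\Phi(s_0,s_1)=0$, induction shows that $s_{j-1}$ and $s_{j+1}$ are the two roots of $\Phi(s_j,\cdot)$. This gives the formula for $\Delta_j^2$.

For $0\le s<1$ we have $\Phi(s,s)<0$, so $s$ lies strictly between the roots. Let $g(s)$ be the larger root, and let $s^*=(1-h^2)/(1+h^2)$. From
\[
\Phi(s,1)=(1-s)\big(1-s-h^2(1+s)\big)
\]
we get $g(s)\le1$ on $[0,s^*]$ and $g(s^*)=1$. On this interval $\Phi(g(s),g(s))\le0$, so $s$ is the smaller root of $\Phi(\cdot,g(s))$. At the point $(s,g(s))$ we therefore have $\partial_x\Phi=2h\sqrt{Q(s)}$ and $\partial_s\Phi=-2h\sqrt{Q(g(s))}$. Hence $g'(s)=\sqrt{Q(g(s))/Q(s)}$. As $g(0)=h$,
\[
\Theta_\lambda(g(s))=\Theta_\lambda(s)+\Theta_\lambda(h)\qquad(0\le s\le s^*).
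\]
In particular, $\Theta_\lambda(s^*)=(T(\lambda)-1)\Theta_\lambda(h)$. Suppose i) holds up to an index $j\le t-1$. Since $t\le T(\lambda)$, we have $s_j\le s^*$. Also $s_{j+1}=g(s_j)$, because $j=0$ or $s_{j-1}<s_j$. So i) holds for $j+1$.

ii) By i), $s_t=1$ exactly when $t=T(\lambda)$. In that case $s_{t-1}=s^*$, and \eqref{e:s} gives $s_{t+1}=1$. Otherwise $s_{t+1}=g(s_t)>s_t$. Then $c_t<1$ by i), and
\[
1-m_t^2=1-c_t-\Delta_t^2/4=(1-c_t)\big(1-\lambda(1+c_t)/2\big)>0 .
\]

iii) The numbers $\Delta_j$ and $-\Delta_{j-1}$ are the roots of
\[
\Phi(s_j,s_j+x)=(1+2\lambda s_j^2)x^2+4\lambda s_j^3x-2\lambda(1-s_j^4).
\]
Thus $\frac1{\Delta_j}-\frac1{\Delta_{j-1}}=\frac{2s_j^3}{1-s_j^4}$ and $\Delta_j\Delta_{j-1}=\frac{2\lambda(1-s_j^4)}{1+2\lambda s_j^2}$. These are the two identities in \eqref{e:gam}.
\end{proof}

\subsection{Proofs and auxiliary results}

We begin with the energy estimate.

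\begin{proposition}\label{p:en}
Let $0<\lambda\le\lambda_t$. Run LPD twice, with the same $X$ and $F$, from arbitrary initial triples $(z_0,v_0,y_0)$. Let a tilde denote the difference between the runs. Then
\begin{equation}\label{e:en}
m_t^2\|\tilde w_t\|^2\le E_0:=\frac\lambda2\|\tilde v_0\|^2+\frac1{2\lambda}\|\tilde y_0\|^2 .
\end{equation}
If $F=0$ and $\lambda<\lambda_t$, then $E_0=m_t^2\|\tilde w_t\|^2+N_t$, where
\[
N_j=\frac1{2\lambda}\|\tilde y_j-\lambda c_j\tilde v_j\|^2+\frac{\Delta_j^2}4\big(\|\tilde v_j\|^2-\|X^T\tilde v_j\|^2\big)\ge0 .
\]
\end{proposition}

\begin{proof}
For scalars $a,c$ and vectors $z,v,\eta$, define
\begin{align}
E(a,c;z,v,\eta)&=\frac\lambda2\|v\|^2+\frac1{2\lambda}\|\eta\|^2-c\langle v,\eta\rangle+a\|z\|^2+(c-a)\langle v,Xz\rangle\label{e:E1}\\
&=\frac1{2\lambda}\|\eta-\lambda av\|^2+\frac\lambda2(1-a^2)\|v\|^2+a\|z\|^2+(a-c)\langle v,\eta-Xz\rangle.\label{e:E2}
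\end{align}
Set
\[
E_j=E(s_j^2,c_j;\tilde z_j,\tilde v_j,\tilde y_j),\qquad E_j'=E(s_{j+1}^2,c_j;\tilde z_{j+1},\tilde v_j,\tilde y_j).
\]
For $j=0$ this agrees with \eqref{e:en}.

\emph{Proximal step.} Let $0\le j\le t$ with $s_j<1$. If $j=t$, define $z_{t+1}$ by the same formula as the other $z_j$. From \eqref{e:E1} and $\Delta_j^2=2\lambda(1-c_j^2)$,
\[
E_j=N_j+\big\|s_j\tilde z_j+\tfrac{\Delta_j}2X^T\tilde v_j\big\|^2,\qquad
E_j'=N_j+\big\|s_{j+1}\tilde z_{j+1}-\tfrac{\Delta_j}2X^T\tilde v_j\big\|^2 .
\]
In each run, $(1-\tau_j)z_j+\tau_jX^Tv_j=w_j+\tau_jf_j$ with $f_j\in\partial F(w_j)$. This includes $j=0$, where $\tau_0=1$. Multiply by $m_j$ and use $s_jz_j+s_{j+1}z_{j+1}=2m_jw_j$. We obtain
\[
E_j=N_j+m_j^2\|\tilde w_j+\tau_j\tilde f_j\|^2,\qquad E_j'=N_j+m_j^2\|\tilde w_j-\tau_j\tilde f_j\|^2 .
\]
By monotonicity, $\langle\tilde w_j,\tilde f_j\rangle\ge0$. Hence $E_j'\le E_j$ and $N_j+m_j^2\|\tilde w_j\|^2\le E_j$. Both are equalities if $F=0$.

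\emph{Dual step.} Let $1\le j\le t$ with $s_j<1$. We compare $E_{j-1}'$ and $E_j$ in the form \eqref{e:E2}, with $a=s_j^2$. The first term is unchanged, because of the data update, and so is the third. By the definition of $\gamma_j$, the second increases by
\[
\frac\lambda2(1-s_j^4)\gamma_j\langle\tilde r_j,\tilde v_j+\tilde v_{j-1}\rangle=s_j\Delta_{j-1}\langle\tilde r_j,\tilde v_j+\tilde v_{j-1}\rangle .
\]
By \eqref{e:gam},
\begin{equation}\label{e:rplus}
y_j-Xz_j=(\Delta_{j-1}/\Delta_j)\,r_j .
\end{equation}
So the fourth term changes from $s_j\Delta_{j-1}\langle\tilde v_{j-1},\tilde r_j\rangle$ to $-s_j\Delta_{j-1}\langle\tilde v_j,\tilde r_j\rangle$. Therefore $E_j=E_{j-1}'$. The two steps together prove both claims for $\lambda<\lambda_t$.

\emph{Terminal step.} Let $\lambda=\lambda_t$ and $\kappa=2/(1+2\lambda)$. Then $s_t=1$, $\Delta_{t-1}=2\lambda\kappa$ and $2\kappa-2\lambda\kappa^2=\kappa^2$. Put $\zeta=\tilde y_{t-1}-\lambda\tilde v_{t-1}$, so that $\lambda\tilde v_{t-1}=\tilde r_t+X\tilde z_t-\zeta$. By \eqref{e:E2},
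\begin{align*}
E_{t-1}'&=\frac1{2\lambda}\|\zeta\|^2+\|\tilde z_t\|^2+2\kappa\langle\tilde r_t+X\tilde z_t-\zeta,\tilde r_t\rangle\\
&=\frac1{2\lambda}\|\zeta-2\lambda\kappa\tilde r_t\|^2+\|\tilde z_t+\kappa X^T\tilde r_t\|^2+\kappa^2\big(\|\tilde r_t\|^2-\|X^T\tilde r_t\|^2\big).
\end{align*}
Thus $\|\tilde w_t\|^2\le E_{t-1}'\le E_0$, which is \eqref{e:en} since $m_t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
By \eqref{e:adm}, $X^T\vdag-\wdag\in\partial F(\wdag)$. So the run started at $(\wdag,\vdag,y)$ is constant, with $w_j=\wdag$ and $r_j=0$. Applying \eqref{e:en} to this run and the actual one gives \eqref{e:up}. Applying it to runs with different data gives the Lipschitz bound. The claims about $m_t$ follow from Lemma~\ref{l:s}.
\end{proof}

We turn to the lower bound, for a fixed $t\ge1$. A \emph{diagonal problem} has $F=0$, a diagonal matrix $X=\Sigma$ with diagonal entries in $\left]0,1\right]$, and $\wdag=\Sigma\vdag$. Its Krylov space is
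\[
\mathcal K_t=\spn\{\Sigma^{2j+1}\yh:0\le j<t\}.
\]
For $a,b\ge0$, let $\Gamma(a,b)$ be the supremum of $\dist(\wdag,\mathcal K_t)^2$ over diagonal problems with $\|\vdag\|^2\le a$ and $\|\yh-\Sigma^2\vdag\|^2\le b$.

\begin{lemma}\label{l:alt}
\
\begin{itemize}
\item[i)] $\Gamma(\rho^2,\delta^2)\ge\rho\delta$ for $0<\delta\le\rho$.
\item[ii)] $\Gamma(\rho^2,0)\ge\rho^2/(2t+1)^2$.
\item[iii)] For each $\lambda\in\left]0,\lambda_t\right[$ there is $(a,b)\ne(0,0)$ with $\Gamma(a,b)\ge(\lambda a+b/\lambda)/(2m_t^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
For i), use the scalar problem of Section~\ref{sec:ps}, for which $\mathcal K_t=\{0\}$.

The other parts use one construction. Let $G$ be an odd polynomial of degree at most $2t-1$, let $0<\sigma_1<\dots<\sigma_{t+1}\le1$, and let $\nu_i\in\RR$. Suppose that the numbers $e_i=G(\sigma_i)-\sigma_i\nu_i$ are nonzero and alternate in sign. Define a diagonal problem by
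\[
\pi_i=\Big|\sigma_ie_i\prod_{l\ne i}(\sigma_i^2-\sigma_l^2)\Big|^{-1/2},\qquad
\Sigma=\operatorname{diag}(\sigma_i),\qquad \yh_i=\pi_i,\qquad \vdag_i=\pi_i\nu_i .
\]
Up to sign, $\sum_i\pi_i^2e_i\sigma_i^{2j+1}$ is the divided difference of $x^j$ at the $t+1$ points $\sigma_i^2$. It vanishes for $j<t$. So $G(\Sigma)\yh-\wdag=(\pi_ie_i)_i$ is orthogonal to $\mathcal K_t$. Since $G(\Sigma)\yh\in\mathcal K_t$,
\begin{equation}\label{e:dist}
\dist(\wdag,\mathcal K_t)^2=\sum_i\pi_i^2e_i^2 .
\end{equation}

ii) Let $C$ be the Chebyshev polynomial of degree $2t+1$, and define $G$ by $\sigma-\sigma^2G(\sigma)=(-1)^tC(\sigma)/(2t+1)$. Take the $t+1$ points of $\left]0,1\right]$ where $|C|=1$, and $\nu_i=\sigma_i^{-2}$. Then the $e_i$ alternate, $|e_i|=\nu_i/(2t+1)$, and the noise is zero. Apply \eqref{e:dist} and rescale.

iii) \emph{Step 1: a three-term recurrence.} Run LPD with $n=p=1$, $F=0$, $X=\sigma$ and $\yh=1$. The iterates are polynomials in $\sigma$, and $G=w_t$ is odd of degree at most $2t-1$. Put $q_j=\sigma v_j-z_j$. Then $w_j=z_j+\tau_jq_j$ and $z_{j+1}=z_j+(\Delta_j/s_{j+1})q_j$. Using \eqref{e:rplus}, we get $q_0=0$, $r_1=1$ and
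\[
q_j=\frac{s_{j-1}}{s_j}q_{j-1}+\gamma_j\sigma r_j,\qquad
r_{j+1}=\frac{\Delta_{j-1}}{\Delta_j}r_j-\frac{\Delta_j}{s_{j+1}}\sigma q_j .
\]
For $1\le j\le t$, set $P_{2j-2}=(-1)^{j-1}r_j$ and $P_{2j-1}=(-1)^{j-1}q_j$. Also set
\[
P_{2t}=(-1)^t(y_t-\sigma^2v_t)=\sigma P_{2t-1}-\frac{\Delta_{t-1}}{\Delta_t}P_{2t-2}.
\]
Then $P_0=1$, $P_1=\gamma_1\sigma$, and $P_{l+1}=\alpha_l\sigma P_l-\beta_lP_{l-1}$ with $\alpha_l,\beta_l>0$ for $1\le l<2t$. As for any such recurrence, $P_l$ has a positive leading coefficient and $l$ simple real zeros, and the zeros of consecutive polynomials strictly interlace.

\emph{Step 2: all zeros lie below $1$.} For $1\le j\le t$, let
\[
D_j=(1+2\lambda s_j^2)s_{j+1}-s_j=s_j-(1+2\lambda s_j^2)s_{j-1}=\tfrac12(1+2\lambda s_j^2)(s_{j+1}-s_{j-1}).
\]
The three expressions agree by \eqref{e:s}, and they show that $0<D_j\le s_j<2m_j$. We need two identities:
\begin{align}
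\gamma_j\Delta_jD_j&=2s_j(s_{j+1}-s_{j-1})=2m_{j-1}\Delta_j+2m_j\Delta_{j-1},\label{e:I1}\\
s_{j+1}D_j+s_jD_{j+1}&=s_{j+1}^2-s_j^2=2m_j\Delta_j\qquad(j<t).\label{e:I2}
\end{align}
The first uses \eqref{e:gam} and the third expression for $D_j$. The second uses the first expression for $D_j$ and the second for $D_{j+1}$.

Write $\bar r_j=P_{2j-2}(1)$, $\bar q_j=P_{2j-1}(1)$ and $\bar q_0=0$. We prove by induction that, for $1\le j\le t$,
\begin{equation}\label{e:ind}
2m_{j-1}\bar r_j>D_j\frac{s_{j-1}}{s_j}\bar q_{j-1}\ge0,\qquad
D_j\bar q_j>2m_j\frac{\Delta_{j-1}}{\Delta_j}\bar r_j>0 .
\end{equation}
The first inequality holds for $j=1$. If it holds for $j$, the recurrence gives $D_j\bar q_j>(\gamma_jD_j-2m_{j-1})\bar r_j$. By \eqref{e:I1}, this is the second inequality. For $j<t$, the second gives $2m_j\bar r_{j+1}>(2m_j\Delta_j/s_{j+1}-D_j)\bar q_j$. By \eqref{e:I2}, this is the first inequality for $j+1$.

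Since $D_t<2m_t$, \eqref{e:ind} also gives $P_{2t}(1)>0$. Thus $P_l(1)>0$ for all $l\le2t$. By interlacing and induction on $l$, all zeros lie below $1$. The even polynomial $P_{2t}$ therefore has zeros $0<\sigma_1<\dots<\sigma_t<1$. By interlacing, $P_{2t-1}(\sigma_i)$ has sign $(-1)^{t-i}$.

\emph{Step 3: alternation.} For $i\le t$, let $\nu_i=v_t(\sigma_i)$. Let $\sigma_{t+1}=1$, and define $\nu_{t+1}$ by
\[
y_t(1)-\nu_{t+1}=\lambda c_t\big(v_t(1)-\nu_{t+1}\big),
\]
which is possible because $\lambda c_t<1$. At $X=\sigma_i$, compare our run with the constant run $(\sigma_i\nu_i,\nu_i,\sigma_i^2\nu_i)$, so that $\tilde w_t=e_i$. For $i\le t$ we have $\tilde v_t=\tilde y_t=0$. For $i=t+1$ we have $X=1$ and $\tilde y_t=\lambda c_t\tilde v_t$. In both cases $N_t=0$, and Proposition~\ref{p:en} gives
\begin{equation}\label{e:eq}
2m_t^2e_i^2=\lambda\nu_i^2+(1-\sigma_i^2\nu_i)^2/\lambda .
\end{equation}

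For $i\le t$, $e_i=-(1-\tau_t)q_t(\sigma_i)$ has sign $(-1)^i$. At $\sigma=1$ we have $e_{t+1}=\tilde z_t+\tau_tq_t$ and $y_t-z_t=\lambda c_tq_t-(1-\lambda c_t)\tilde z_t$. Moreover, $\lambda c_t+(1-\lambda c_t)\tau_t=D_t/(2m_t)$. With \eqref{e:rplus}, these give
\[
(1-\lambda c_t)e_{t+1}=(-1)^{t-1}\Big(\frac{D_t}{2m_t}\bar q_t-\frac{\Delta_{t-1}}{\Delta_t}\bar r_t\Big).
\]
By \eqref{e:ind}, $e_{t+1}$ has sign $(-1)^{t+1}$. So the construction applies. Multiply \eqref{e:eq} by $\pi_i^2$, sum over $i$, and use \eqref{e:dist}.
\end{proof}

\begin{lemma}\label{l:conc}
For $\rho>0$ and $0\le\delta\le\rho$, $\Gamma(\rho^2,\delta^2)$ is at least the right-hand side of \eqref{e:main}.
\end{lemma}

\begin{proof}
For $\delta\ge\lambda_t\rho$, use Lemma~\ref{l:alt}\,i). For $\delta=0$, use part ii) and the limit $\lambda/(2m_t^2)\to(2t+1)^{-2}$ as $\lambda\to0$. Now let $0<\delta<\lambda_t\rho$.

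The function $\Gamma$ is nondecreasing and positively homogeneous, and $\Gamma(a,b)\le a$. It is also superadditive, because the Krylov space of a direct sum of two problems lies in the direct sum of their Krylov spaces. Hence it is concave. A supergradient $(\mu_1,\mu_2)\ge0$ at the interior point $(\rho^2,\delta^2)$ satisfies
\[
\Gamma(\rho^2,\delta^2)=\mu_1\rho^2+\mu_2\delta^2,\qquad \Gamma(a,b)\le\mu_1a+\mu_2b\quad(a,b\ge0).
\]
By Lemma~\ref{l:alt}\,i), $\mu_1+\mu_2x^2\ge x$ on $\left]0,1\right]$. In particular, $\mu_1>0$.

If $\mu_1<\lambda_t^2\mu_2$, write $(\mu_1,\mu_2)=\mu(\lambda,1/\lambda)$ with $0<\lambda<\lambda_t$. Lemma~\ref{l:alt}\,iii) gives $\mu\ge1/(2m_t(\lambda)^2)$, and the claim follows.

Otherwise $2\mu_1\ge\mu_1+\mu_2\lambda_t^2\ge\lambda_t$. The inequality $\mu_1+\mu_2b\ge(\lambda_t+b/\lambda_t)/2$ then holds at $b=0$ and at $b=\lambda_t^2$, and so at $b=\delta^2/\rho^2$. The claim follows because $m_t(\lambda_t)=1$.
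\end{proof}

It remains to pass from Krylov spaces to arbitrary methods.

\begin{lemma}\label{l:rot}
On admissible problems with $F=0$, every $t$-step method has worst-case mean squared error at least $\Gamma(\rho^2,\delta^2)$.
\end{lemma}

\begin{proof}
Fix an admissible diagonal problem $(\Sigma,v,\eta)$ of size $k$, with source element $v$ and data $\eta$. Let $\beta$ be the distance from its target to its Krylov space. Let $U,V$ be independent Haar orthogonal maps of $\RR^k\otimes\RR^d$, and fix a unit vector $e\in\RR^d$. The random problem
\[
X=U(\Sigma\otimes I)V^T,\qquad \vdag=U(v\otimes e),\qquad \yh=U(\eta\otimes e),\qquad\wdag=X^T\vdag
\]
is admissible. We bound the average error from below, uniformly over deterministic methods. Conditioning on the random seed then covers randomized methods.

Let $B=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$ act on the direct sum of the data space and the parameter space. Each query applies $B$ to a vector in one of the two summands. The subspace $H=U(\RR^k\otimes e)\oplus V(\RR^k\otimes e)$ is invariant under $B$ and contains $\yh$ and $\wdag$. We write $\Pi_S$ for the orthogonal projection onto a subspace $S$.

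\emph{A stronger oracle.} Once $j$ products with $X^T$ have been requested, we reveal $B^i\yh$ for $0\le i\le2j$. Let $Y$ be the span of all vectors revealed before a query. If the query has a nonzero component orthogonal to $Y$, with unit direction $u$, we also reveal $B^iu$ for all $i\ge0$. Each revealed vector lies in one summand, so $Y$ splits along the summands. The revealed vectors determine the answer to every query. Since $B$ has at most $2k$ distinct eigenvalues, $\dim Y\le2k(2t+1)$ at all times.

\emph{Invariance.} Given the revealed vectors, the law of $(B,\yh,\wdag,H)$ is invariant under the orthogonal maps that preserve both summands and fix $Y$ pointwise. This follows by induction from a standard fact: conditioning a law invariant under a compact group on an equivariant statistic gives a law invariant under the stabilizer of its value. Initially the statistic is $\yh$. At each later step, $u$ is determined by the past, and the new answers are equivariant under the subgroup fixing $Y$ and $u$.

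\emph{New directions are almost orthogonal to $H$.} For a singular value $\sigma$ of $\Sigma$, let $\Pi_\sigma$ be the spectral projection of $B^2$ at $\sigma^2$. By invariance, the conditional law of $\|\Pi_Hu\|/\|\Pi_\sigma u\|$ is unchanged if $u$ is replaced by $\zeta-\Pi_Y\zeta$, where $\zeta$ is an independent standard Gaussian vector in the summand of $u$. The spaces $H$ and $Y$ have bounded dimension, while $\Pi_\sigma$ has rank at least $d$ on that summand. After the replacement, the numerator is therefore bounded in probability and the denominator tends to infinity in probability as $d\to\infty$. So the ratio tends to $0$ in probability, uniformly over methods.

Let $Z$ be the span of all the vectors $B^iu$, over all queries. Each new $u$ is orthogonal to the invariant subspace generated by the earlier ones. Hence the vectors $\Pi_\sigma u/\|\Pi_\sigma u\|$ and $\sigma^{-1}B\Pi_\sigma u/\|\Pi_\sigma u\|$ form an orthonormal basis of $Z$, with at most $4kt$ elements. Since $\Pi_H$ commutes with $B$, each has a projection onto $H$ of norm at most $\|\Pi_Hu\|/\|\Pi_\sigma u\|$. Thus $\varepsilon=\|\Pi_Z\Pi_H\|\in[0,1]$ tends to $0$ in probability.

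\emph{Conclusion.} At the end, $Y\subset K+Z$, where $K=\spn\{B^i\yh:0\le i\le2t\}\subset H$. The even powers lie in the data space, so $\dist(\wdag,K)=\beta$. For $x\in K$,
\[
\dist(\wdag-x,Z)^2\ge(1-\varepsilon^2)\|\wdag-x\|^2\ge(1-\varepsilon^2)\beta^2 .
\]
The reflection in $Y$ preserves the conditional law of $\wdag$, so its conditional mean lies in $Y$. Therefore
\[
\mathbb E\|\widehat w-\wdag\|^2\ge\mathbb E\,\dist(\wdag,Y)^2\ge(1-\mathbb E\varepsilon^2)\beta^2 .
\]
Let $d\to\infty$, and take the supremum over diagonal problems.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Lemmas~\ref{l:conc} and~\ref{l:rot} give the lower bound, using only $F=0$. For the upper bound we treat the three cases in turn.

If $\delta=0$, let $\lambda\to0$ in \eqref{e:up}. The map $(\tau,x)\mapsto\prox_{\tau F}(x)$ is continuous for $\tau>0$, so iteration \eqref{e:zero} has error at most $\rho/(2t+1)$. Lemmas~\ref{l:alt}\,ii) and~\ref{l:rot} show that this is $\EE_t(\rho,0)$. By \eqref{e:up}, its square is also at most the infimum in \eqref{e:main}.

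If $0<\delta<\lambda_t\rho$, the bound \eqref{e:up} is continuous in $\lambda$ and tends to infinity at $0$. So the infimum is attained, and LPD achieves it. At a minimizer, either $\lambda<\lambda_t$ and $m_t<1$, or $\lambda=\lambda_t\ne\delta/\rho$. In both cases the arithmetic--geometric mean inequality shows that the value exceeds $\rho\delta$.

If $\delta\ge\lambda_t\rho$, then $\theta\le1$. The rescaled problem has the same target and is admissible with bounds $\rho/\theta$ and $\theta\delta$. Their ratio is $\lambda_t$, so \eqref{e:up} gives $\rho\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:stop}]
i) By Theorem~\ref{t:main}, the error $\sqrt{\rho\delta}$ can be guaranteed exactly when $\delta/\rho\ge\lambda_t$, that is, when $t\ge T(\delta/\rho)$. The function $\psi(x)=(1-x^4)^{-1/2}$ is convex and increasing on $\left[0,1\right[$, and $m_j\ge\sqrt{c_j}$. At $\lambda=\lambda_t$, Lemma~\ref{l:s} therefore gives
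\[
\frac\varpi2=\int_0^1\psi\ \ge\ \sum_{j<t}\Delta_j\psi(m_j)\ \ge\ \sum_{j<t}\frac{\Delta_j}{\sqrt{1-c_j^2}}=t\sqrt{2\lambda_t}.
\]
So $\lambda_t\le\varpi^2/(8t^2)$, which is the stated bound. By \eqref{e:T} and \eqref{e:den}, $T(\lambda)\sim\varpi/\sqrt{8\lambda}$ as $\lambda\to0$.

ii) As $\lambda$ ranges over $\left]0,\lambda_t\right]$, the number $u=\Theta_0(s_t)$ covers $\left]0,\varpi/2\right]$, by continuity. The ratio of the integrands of $\Theta_\lambda$ and $\Theta_0$ is decreasing in $x$. Hence
\[
\frac{\Theta_\lambda(1)}{\Theta_0(1)}\le\frac{\Theta_\lambda(s_t)}{u}=\frac{t\,\Theta_\lambda(h)}{u}\le1 .
\]
Since $\lambda_t\to0$, this and \eqref{e:den} give $th/u\to1$ uniformly in $\lambda$. Moreover $0\le m_t-s_t\le h/2$, and $s_t=\slem(u)\ge2u/\varpi$ by concavity. Thus $m_t/\slem(u)\to1$ uniformly. Substituting $\lambda=h^2/2$ in \eqref{e:main} proves the claim.
\end{proof}

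\begin{thebibliography}{99}\small
\bibitem{AK} A.~Attia and T.~Koren. Algorithmic instabilities of accelerated gradient descent. \emph{NeurIPS}, 2021.
\bibitem{BO} M.~Burger and S.~Osher. Convergence rates of convex variational regularization. \emph{Inverse Problems} 20, 2004.
\bibitem{CGRV} L.~Calatroni, G.~Garrigos, L.~Rosasco and S.~Villa. Accelerated iterative regularization via dual diagonal descent. arXiv:1912.12153.
\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40, 2011.
\bibitem{CJRA} G.~M.~Chari, U.~Jang, E.~K.~Ryu and B.~A\c{c}\i kme\c{s}e. Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions. Preprint, 2026 (cited from memory).
\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan. Query lower bounds for log-concave sampling. \emph{FOCS}, 2023.
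\bibitem{D} Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity} 39, 2017.
\bibitem{EHN} H.~W.~Engl, M.~Hanke and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem{Jin} Q.~Jin. Convergence rates of a dual gradient method for constrained linear ill-posed problems. \emph{Numer. Math.} 151, 2022.
\bibitem{KF} D.~Kim and J.~A.~Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.} 159, 2016.
\bibitem{KRD} H.~Kim, E.~K.~Ryu and S.~Das Gupta. A domain-specific harness for end-to-end automation of optimization research. Preprint, 2026 (cited from memory).
\bibitem{LM} P.-L.~Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.
\bibitem{MRVV} S.~Matet, L.~Rosasco, S.~Villa and B.~C.~V\~u. Don't relax: early stopping for convex regularization. arXiv:1707.05422.
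\bibitem{MM} A.~A.~Melkman and C.~A.~Micchelli. Optimal estimation of linear operators in Hilbert spaces from inaccurate data. \emph{SIAM J. Numer. Anal.} 16, 1979.
\bibitem{MBR} D.-E.~Mirciu, M.~Benning and E.~Resmerita. Primal-dual methods and acceleration for Morozov and equality constrained regularization. arXiv:2608.27106.
\bibitem{MMRV} C.~Molinari, M.~Massias, L.~Rosasco and S.~Villa. Iterative regularization for low complexity regularizers. arXiv:2202.00420.
\bibitem{N91} A.~S.~Nemirovsky. On optimality of Krylov's information when solving linear operator equations. \emph{J. Complexity} 7, 1991.
\bibitem{N92} A.~S.~Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{UTDT} M.~Upadhyaya, D.~Berg Thomsen, A.~Dieuleveut and A.~B.~Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.
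\bibitem{V} G.~Vainikko. On the optimality of methods for ill-posed problems. \emph{Z. Anal. Anwend.} 6, 1987.
\end{thebibliography}
\end{document}
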